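# Almost Every DFA Checker Requires Near-Exhaustive Repair from Size-Bounded Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can act as a membership oracle by writing a program that checks words. Chen, Trivedi and Velasquez (2026) found this *code-based oracle* to be their most accurate one. They also state that $O(n)$ equivalence queries suffice to learn an $n$-state deterministic finite automaton (DFA) under persistent membership noise. We show that no learner can extend this guarantee to the errors of a program. We assume that the checker is an $n$-state DFA, given to the learner, with at most $d$ wrong transitions. All further information comes from equivalence queries, whose hypotheses are deterministic or nondeterministic automata with at most $s$ states. For absolute constants $c,C>0$, **almost every** checker and every $d\le cn$, an adversarial exact equivalence oracle forces $\Omega((cn^2/d)^d/\log s)$ queries in the worst case over targets, using counterexamples of length $(n\log s)^C$. Over $k$ letters, trying every patch takes at most $(ekn^2/d)^d$ queries. With polynomial-size hypotheses, one wrong transition therefore costs $\Omega(n^2/\log n)$ queries, and a fixed number $d$ costs $n^{2d}$ up to a logarithmic factor. The proof shows that the words of a random DFA can read a constant fraction of its own transitions and compute with the values read.

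## 1 Introduction

Active automata learning builds a DFA from membership queries (MQs) and equivalence queries (EQs) (Angluin, 1987). Chen et al. (2026) let a large language model (LLM) answer the MQs. In their probabilistic Minimally Adequate Teacher (pMAT), membership answers may be persistently wrong, while counterexamples are valid and may have any length. They state that their algorithm CAPAL needs $O(n)$ EQs when the noise rate is below $1/2$.

Their best empirical results come from asking the LLM once for a program and running that program on every MQ. This lowers the measured error rate to $0.013$. Their analysis, however, applies Hoeffding's inequality across words, and so treats errors on different words as independent. The errors of a program are not independent, since one bug can mislabel infinitely many words. We ask how many counterexamples it takes to recover from a few bugs.

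Earlier work on faulty teachers does not answer this question. Angluin et al. (1997) allow a bounded number of wrong membership answers. Ron & Rubinfeld (1995) allow independent errors, and Bshouty & Owshanko (2001) allow random omissions. Theory revision (Goldsmith et al., 2004) and adaptive model checking (Groce et al., 2002) start from a nearly correct model, but can test the true target on words of their choice. In our setting the nearly correct model *is* the membership oracle.

Two lower bounds are closest to ours. Angluin (1990) proved that polynomial-size EQs alone cannot learn DFAs with polynomially many queries. Her targets form a specially designed family, and the learner receives no nearly correct model. Angluin et al. (2010) proved a superpolynomial statistical-query bound for random DFAs by embedding parity functions, under a distribution adapted to the target. In the other direction, Cheng (2026) learns to predict random binary DFAs in polynomial time from uniformly random labeled words. To our knowledge, no earlier result gives the cost of repairing a typical automaton from counterexamples.

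Our main contributions are:

1. For almost every checker, we determine the worst-case number of size-$s$ EQs needed to repair $d\le cn$ wrong transitions, up to a factor $2^{O(d)}\log n$ and an additive $O(d\log n)$, for a fixed alphabet and $s\ge n$ (Theorem 1 and Proposition 5.1).
2. For a random target with independent random bugs and adversarial counterexamples, we show that polynomially many polynomial-size EQs suffice exactly when the expected number of bugs is bounded (Theorem 2).
3. We show that the lower bound survives when the checker is wrong on an exponentially small fraction of the words of each length (Corollary 5.2).
4. We prove a structural property of random DFAs, valid already over two letters, that lets a word evaluate Boolean formulas on the automaton's own transitions (Proposition 4.2).

## 2 Preliminaries

**Automata.** Fix an alphabet $\Sigma$ of $k\ge2$ letters, two of which are $a$ and $b$. A DFA is a tuple $\mathcal A=\langle Q,\Sigma,q_0,\delta,F\rangle$ with $|Q|=n$. We write $xw$ for the state reached from $x$ on the word $w$, and $\mathcal A(w)\in\{0,1\}$ for the label of $w$. A nondeterministic automaton (NFA) may have any set of initial states. The *distance* between two DFAs with the same $Q,q_0,F$ is the number of pairs $(x,\sigma)$ on which their transition functions differ.

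**Random automata.** In a *uniformly random DFA*, the transitions and the initial state are independent and uniform in $Q$, and each state is accepting independently with probability $1/2$. "Almost every" and "with high probability" (w.h.p.) refer to probability $1-o(1)$ as $n\to\infty$. Logarithms without a base are natural.

**Equivalence queries.** Given a hypothesis $\mathcal H$, an exact EQ oracle for the target $\mathcal M$ answers OK if the two languages agree. Otherwise it returns a word $w$ of its choice with $\mathcal H(w)\neq\mathcal M(w)$. A learner *succeeds* when it receives OK.

## 3 Code-Based pMATs

**Definition 3.1** (Checker with $d$ bugs). *A code-based pMAT with $d$ bugs consists of a DFA $\mathcal A$, called the checker, and an exact EQ oracle for a target $\mathcal M$ at distance at most $d$ from $\mathcal A$. An MQ on $w$ returns $\mathcal A(w)$.*

This is a pMAT in the sense of Chen et al. (2026) whose membership answers are deterministic. It is a favorable case of program synthesis, because the program has the right states and the right accepting set.

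We give the learner $d$ and the full description of $\mathcal A$, and place no limit on its running time. It can therefore simulate any MQs, class queries or noise estimates by itself. We count only EQs.

**Running example.** Let $\mathcal M$ accept the words with an even number of $a$'s. Suppose the checker sends the odd state to the even state on $b$. This single bug mislabels $ab^j$ for every $j\ge1$, so guarantees for finitely many membership errors do not apply.

## 4 Lower Bounds

### 4.1 Main results

**Theorem 1** (Query complexity of repair). *There are absolute constants $c,C>0$ such that almost every $n$-state DFA $\mathcal A$ has the following property. For all integers $1\le d\le cn$ and $s\ge2$, there are an exact EQ strategy and a set $\mathcal C$ of*
$$N\ \ge\ (cn^2/d)^d$$
*DFAs at distance $d$ from $\mathcal A$ for which the following holds. Draw the target uniformly from $\mathcal C$. Consider any randomized learner that knows $\mathcal A$ and $\mathcal C$ and submits NFAs with at most $s$ states. For every $q$, with probability at least*
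$$1-\frac{4q\log_2 s}{N},$$
*each of its first $q$ EQs is refuted by a counterexample of length at most $(n\log_2 s)^C$.*

Success with probability $1/2$ thus takes at least $N/(8\log_2s)$ queries. The next theorem makes both the target and the bugs random.

**Theorem 2** (Random bugs). *There is an absolute constant $c>0$ such that the following holds for $0<\beta\le1$ and $s\ge2$. Let $\mathcal M$ be a uniformly random DFA. Obtain the checker $\mathcal A$ by resampling each transition independently with probability $\beta$. There is an exact EQ strategy, depending on these random choices, against which every learner that knows $\mathcal A$ and submits at most $q$ NFAs with at most $s$ states succeeds with probability at most*
$$o(1)+e^{-c\beta n}+\frac{4q\log_2s}{(cn)^{c\beta n}}.$$
*The $o(1)$ term depends only on $n$.*

In this model each fixed word $w$ is mislabeled with probability at most $\beta|w|$.

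### 4.2 Automata that read their own transitions

A *partial DFA* leaves some $a$-transitions undefined, and a *completion* assigns them values. We look for words that inspect these values while preserving a small memory.

**Definition 4.1** (Reader). *A $(\gamma,L)$-reader in a partial DFA consists of:*

- *six distinct states $Z=\{z_1,\dots,z_6\}$ with $z_1\in F$ and $z_5\notin F$;*
- *a set $I$ of at least $\gamma n$ states whose $a$-transitions are undefined;*
- *for each $i\in I$, a set $J_i$ of at least $\gamma n$ states, and a family $\mathcal S_i$ of at most $n$ subsets of $J_i$ that separates the points of $J_i$.*

*The following words must exist, each of length at most $L$.*

- **(R1)** *A word that leads from $q_0$ to $z_1$ in every completion.*
- **(R2)** *For each map $g:Z\to Z$, a word that acts on $Z$ as $g$ in every completion.*
- **(R3)** *For each $i\in I$ and $S\in\mathcal S_i$, a word with the following action in every completion satisfying $ia\in J_i$. It fixes $z_2,\dots,z_6$. It sends $z_1$ to $z_2$ if $ia\in S$, and fixes $z_1$ otherwise.*

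**Proposition 4.2** (Random DFAs contain readers). *There are absolute constants $\gamma,C_0>0$ and a randomized procedure that exposes part of a uniformly random DFA with the following guarantees. W.h.p. the exposed partial DFA contains a $(\gamma,n^{C_0})$-reader. Given the procedure's transcript, the unexposed transitions are independent and uniform.*

The difficulty lies in (R3). Reading an unknown transition can send the run to any of linearly many states. One word must bring all of these back to $Z$ without disturbing the other five memory states.

### 4.3 One counterexample for nearly all targets

**Lemma 4.3.** *Fix a partial DFA with a $(\gamma,n^{C_0})$-reader and a set $I'\subseteq I$. Let $\mathcal C$ be a set of completions with $ia\in J_i$ for all $i\in I'$. Assume that any two members of $\mathcal C$ differ on the $a$-transition of some $i\in I'$.*

*For every NFA $\mathcal H$ with at most $s\ge2$ states, some word $w_{\mathcal H}$ of length at most $(n\log_2s)^C$ is a counterexample to $\mathcal H$ for all but at most $4\log_2s$ members of $\mathcal C$. The constant $C$ depends only on $C_0$.*

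The word encodes two polynomials and makes the target compare their values at a point that encodes its own transitions. This tests the polynomials for equality correctly on nearly all targets. A small NFA cannot test equality, so it errs on some such word. All proofs for this section are in Appendix A.

## 5 Tightness and Consequences

### 5.1 Exhaustive search is nearly optimal

**Proposition 5.1.** *Let $s\ge n\ge 2$, $1\le d\le kn$ and $N^+=(ekn^2/d)^d$. For every checker, a deterministic learner using DFAs with at most $s$ states succeeds within*
$$2N^+/\lfloor\log_n s\rfloor+\log_2N^++1$$
*EQs. It also suffices to submit at most $N^+$ DFAs with $n$ states.*

*Proof.* There are at most $\sum_{j\le d}\binom{kn}{j}n^j\le N^+$ candidate targets, which gives the last claim.

For the first we use majority voting (Littlestone, 1988). Put $g=\lfloor\log_ns\rfloor$. Submit the majority vote of $g$ surviving candidates, or of all survivors if fewer remain. The product automaton has at most $n^g\le s$ states. Every counterexample eliminates at least half of the voters. Hence at most $2N^+/g$ queries are made while more than $g$ candidates survive, and at most $\log_2N^++1$ afterwards. ∎

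For fixed $d$ and $k$, and polynomial $s\ge n$, the optimal number of EQs for almost every checker therefore lies between $\Omega(n^{2d}/\log n)$ and $O(n^{2d})$. The proposition also shows that a size restriction is necessary: unbounded hypotheses need only $O(d\log(kn))$ queries.

Theorem 2 gives a dichotomy. If $\beta n=O(1)$, Markov's inequality bounds the number of bugs by a constant with probability as close to one as desired, so enumeration is polynomial. If $\beta n\to\infty$, polynomially many EQs succeed with probability $o(1)$, even with hypotheses of size $2^{\mathrm{poly}(n)}$.

### 5.2 A small error rate does not help

**Corollary 5.2.** *For every large $n$, some checker with $2n+1$ states satisfies the conclusion of Theorem 1, with $n$ added to the counterexample length. For every target in $\mathcal C$, this checker is wrong on at most a $k^{-n}$ fraction of the words of each length.*

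*Proof.* Take $\mathcal A$ and $\mathcal C$ from Theorem 1. Give each automaton a chain of $n$ new states and a rejecting sink, so that its language $\mathcal L$ becomes $a^n\mathcal L$. Distances are unchanged, and disagreements occur only on words starting with $a^n$.

Given $\mathcal H$, let $\mathcal H'$ be the same NFA started from the states reachable on $a^n$. Use $a^nw_{\mathcal H'}$ in place of $w_{\mathcal H}$ in the proof of Theorem 1. ∎

With polynomial-size hypotheses, an $O(n)$ bound on EQs thus cannot follow from a small membership error rate alone. It fails already at distance one and with an exponentially small error rate.

## 6 Discussion and Conclusion

A code-based oracle can be very accurate and still be expensive to repair. For almost every checker, an adversarial equivalence oracle can keep the learner close to trying patches one at a time. The lower bound is unconditional and applies to randomized learners with unlimited computation.

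The result has several limits. Its counterexamples are adversarial and of polynomial length, and we prove nothing about shortest or random counterexamples. Hypotheses must be finite automata of bounded size. We make no claim about independent membership noise. Our constants are very poor, so the theorems do not predict behavior on benchmark-sized automata. Finally, a factor $\log n$ separates our bounds for fixed $d$.

The bound also identifies what a guarantee for synthesized checkers needs. It must restrict the counterexamples or the targets, allow richer hypotheses, or use a source of labels that does not share the checker's bugs.

## A Appendix

### A.1 Known results and borrowed ideas

Besides standard probability inequalities and Bertrand's postulate, we use two published results.

1. **Permutation programs** (Barrington, 1989). Let $\sigma$ be a 5-cycle and let $\Phi$ be a fan-in-two Boolean circuit of depth $h$. There is a sequence of at most $4^h$ instructions, each selecting one of two permutations in $S_5$ according to one input bit. The product of the selected permutations is $\sigma$ if $\Phi$ is true, and the identity otherwise.
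2. **Arithmetic in logarithmic depth** (Beame et al., 1986). The sum and product of $\ell$ integers of $\ell$ bits, and the remainder of one $\ell$-bit integer modulo another, have fan-in-two circuits of depth $O(\log\ell)$.

Refuting a hypothesis with a word that eliminates few targets is Angluin's (1990) method of approximate fingerprints. Polynomial fingerprints and the cut-and-paste argument for equality are standard (Kushilevitz & Nisan, 1997).

Exposing one letter completely, and then shrinking the state set by nested words that act as random maps, follows Nicaud (2014). His goal is to merge all states. We must also keep chosen states apart and leave linearly many readable transitions unexposed.

### A.2 Proof of Lemma 4.3

Assume $|\mathcal C|\ge2$, since otherwise there is nothing to prove.

**Keys.** For $\mathcal M\in\mathcal C$, list the bits $[ia\in S]$ for $i\in I'$ and $S\in\mathcal S_i$. They form an integer $\kappa(\mathcal M)<2^m$, where $1\le m\le n^2$. Distinct members of $\mathcal C$ have distinct keys, because each $\mathcal S_i$ separates points.

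**Conditional permutations.** Fix a key bit. Conjugate (R3) by permutations from (R2). For any distinct $z,z'\in Z$, this gives a word that moves $z$ to $z'$ when the bit is 1 and otherwise fixes $z$. The word fixes all other states of $Z$.

For distinct $z,z'\in\{z_1,\dots,z_5\}$, perform the conditional moves $z\to z_6$, then $z'\to z$, then $z_6\to z'$. On $\{z_1,\dots,z_5\}$ the result is the transposition of $z$ and $z'$ when the bit is 1, and the identity otherwise. Together with (R2), this implements any permutation-program instruction by a word of length $O(n^{C_0})$.

Let $\tau=(z_1z_2)(z_3z_4)$. The 5-cycles generate the alternating group, so $\tau$ is a product of boundedly many of them. By Barrington's theorem, for every depth-$h$ circuit $\Phi$ on the key bits there is a word of length $O(4^hn^{C_0})$ with the following action on $\{z_1,\dots,z_5\}$. In each $\mathcal M\in\mathcal C$ it acts as $\tau$ if $\Phi(\kappa(\mathcal M))=1$, and as the identity otherwise.

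**Equality tests.** Choose a prime $2^m<p<2^{m+1}$, and put $t=\lceil3\log_2s\rceil\le4\log_2s$. Let $P$ be a polynomial of degree at most $t$ over $\mathbb F_p$. Each of the $m+1$ bits of $P(\kappa)$ has a circuit of depth $O(1+\log(mt))$ in the key bits.

Let $u_j(P)$ be a word that applies $\tau$ exactly when bit $j$ of $P(\kappa)$ is 1. Let $v_j(P)$ be $u_j(P)$ followed by the (R2) word that sends $z_2$ to $z_5$ and fixes the rest of $Z$. With $u_0$ the word of (R1), define
$$w(P,P')=u_0\,u_1(P)\,v_1(P')\cdots u_{m+1}(P)\,v_{m+1}(P').$$
Its length is at most $(n\log_2s)^C$.

Starting at $z_1$, the pair $u_j(P)v_j(P')$ returns to $z_1$ if the two bits agree. Otherwise it ends at $z_5$, which all later pairs fix. Since $z_1\in F$ and $z_5\notin F$,
$$\mathcal M(w(P,P'))=1\iff P(\kappa(\mathcal M))=P'(\kappa(\mathcal M)).$$
Thus every member of $\mathcal C$ accepts $w(P,P)$. If $P\neq P'$, at most $t$ members accept $w(P,P')$.

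**Cut and paste.** If $\mathcal H$ rejects some $w(P,P)$, take that word as $w_{\mathcal H}$.

Otherwise fix an accepting run on each $w(P,P)$. Regard $u_0$ as part of the first block, and record the states at the $2m+1$ boundaries between consecutive blocks. There are at most $s^{2m+1}\le s^{3m}$ possible records, whereas there are $p^{t+1}>s^{3m}$ polynomials. So two polynomials $P\ne P'$ have the same record.

Alternating between their runs gives an accepting run on $w(P,P')$. All but at most $t$ members of $\mathcal C$ reject this word, and we take it as $w_{\mathcal H}$. ∎

### A.3 Proofs of Theorems 1 and 2

**The adversary.** Let $\mathcal C$ be as in Lemma 4.3, and let the target be uniform in $\mathcal C$. The oracle returns $w_{\mathcal H}$ whenever it is a counterexample, and gives any valid answer otherwise.

Fix the learner's coins. Consider the reference run in which every query $\mathcal H$ is answered by $w_{\mathcal H}$. Its first $q$ hypotheses do not depend on the target. The real run follows it for $q$ queries unless the target is an exception in Lemma 4.3 for one of these hypotheses. That has probability at most
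$$4q\log_2s/|\mathcal C|.\tag{1}$$

**Proof of Theorem 1.** Apply Proposition 4.2 to $\mathcal A$, and let $I'=\{i\in I: ia\in J_i\text{ in }\mathcal A\}$. Given the transcript, each $i\in I$ belongs to $I'$ independently with probability at least $\gamma$. Hence $|I'|\ge\gamma^2n/2$ w.h.p.

Fix $\mathcal A$ and a transcript for which this holds. Let $\mathcal C$ contain all DFAs obtained by choosing $d$ states $i\in I'$ and redirecting each of their $a$-transitions to a different member of $J_i$. For $d\le\gamma^2n/2$ and large $n$,
$$|\mathcal C|\ge\binom{|I'|}{d}(\gamma n-1)^d\ge\Big(\frac{\gamma^3n^2}{4d}\Big)^d.$$
Lemma 4.3 and (1) give the theorem with $c=\gamma^3/4$. ∎

**Proof of Theorem 2.** Apply Proposition 4.2 to $\mathcal M$. It fails with probability $o(1)$. Let $I'$ contain those $i\in I$ whose $a$-transition is resampled and satisfies $ia\in J_i$ in $\mathcal M$. These events are independent, each with probability at least $\beta\gamma$. By Chernoff's bound, $|I'|\ge\gamma^2\beta n/2$ except with probability $e^{-\gamma^2\beta n/8}$.

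Condition on the transcript, the set of resampled transitions, $\mathcal A$, $I'$, and all of $\mathcal M$ except its $a$-transitions on $I'$. Resampled values are independent of the original values. The remaining transitions of $\mathcal M$ are therefore independent and uniform in their sets $J_i$.

So $\mathcal M$ is uniform in a set $\mathcal C$ that satisfies Lemma 4.3 and has at least $(\gamma n)^{|I'|}$ members. Apply (1), with $c=\gamma^3/8$. ∎

### A.4 Proof of Proposition 4.2

We expose all transitions on letters other than $a$ at the start. We expose $F$, $q_0$ and individual $a$-transitions later. A state is *exposed* if its $a$-transition is exposed, and $U$ denotes the current set of exposed states. A run is *safe* if it takes $a$-transitions only from exposed states. A safe run is the same in every completion.

Every decision to expose a transition depends only on the transcript so far. Unexposed transitions therefore remain independent and uniform.

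We write $X\lesssim Y$ for $X\le Y(\log n)^{O(1)}$. There are boundedly many stages, and each is analyzed conditionally on the success of the earlier ones. By Markov's inequality, $\mathbb EX\lesssim Y$ implies $X\lesssim Y$ w.h.p. for nonnegative $X$.

#### A.4.1 The first letter

**Definition A.1** (Funnel). *A funnel $(B,G,D)$ consists of a word $B$ and sets $G,D\subseteq Q$ such that, from every $r\in G$, the run on $B$ is safe and ends in $D$. Its masses, loss and collision probability are*
$$\pi(x)=\frac{|\{r\in G:rB=x\}|}{n},\qquad \lambda=1-\frac{|G|}{n},\qquad \chi=\sum_{x\in D}\pi(x)^2.$$
*The funnel is open if no state of $D$ is exposed.*

We want a funnel with few end states and a small collision probability.

**Lemma A.2.** *W.h.p. the map $b$ has the following properties.*

1. *Every state has at most $\log n$ preimages, and there are at most $\log n$ fixed points.*
2. *Every $W\subseteq Q$ satisfies $|b^{-1}(W)|\le\sqrt{3n|W|}$.*
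3. *The funnel $(b^n,Q,Qb^n)$ has $|D|\lesssim n^{1/2}$, $\chi\lesssim n^{-1/2}$ and $\lambda=0$.*

*Proof.* The probability that some state has at least $j$ preimages is at most $n/j!$. The expected number of fixed points is one. This proves (1).

The events $xb=yb$, over unordered pairs of distinct states, are pairwise independent and have probability $1/n$. By Chebyshev's inequality, w.h.p. at most $n$ of them occur. Then $\sum_x|b^{-1}(x)|^2\le3n$, and Cauchy–Schwarz gives (2).

For (3), let $x$ be uniform, and let its $b$-orbit be $x_0,\dots,x_{\rho-1}$. Since $\Pr[\rho=j]\le j/n$, we have $\mathbb E[1/\rho]\le2/\sqrt n$. Given $\rho$, the length $\ell$ of the orbit's cycle is uniform in $\{1,\dots,\rho\}$. The set $Qb^n$ consists of the cyclic states, and $x$ is cyclic exactly when $\ell=\rho$. Hence $\mathbb E|D|\le2\sqrt n$.

Let $y$ be an independent uniform state. Suppose its path first meets the orbit of $x$ at time $t$. Given the orbit and $t$, the meeting point is $x_j$ for a uniform $j\in\{0,\dots,\rho-1\}$. The equality $xb^n=yb^n$ requires $j\equiv t\pmod\ell$, which has probability at most $\lceil\rho/\ell\rceil/\rho\le2/\ell$. Therefore
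$$\mathbb E\chi\le\mathbb E[2/\ell]\le4(1+\log n)/\sqrt n.\qquad∎$$

Fix such a map $b$. The funnel in (3) is open, since $U$ is still empty.

#### A.4.2 Shrinking the funnel

**Lemma A.3** (Fresh leaves). *Let $(B,G,D)$ be open and let $T\ge1$. By exposing at most $T|D|$ states, we obtain a set $D^\circ\subseteq D$ with the following properties.*

- *For $x\in D^\circ$ and $1\le j\le T$, the run from $x$ on $a^jb$ is safe. The end states $xa^jb$, called leaves, are all distinct and unexposed.*
- *Each $x\in D$ lies outside $D^\circ$ with probability $\lesssim T(|U|+T|D|)/n$, where $U$ is taken before the exposure.*

*Proof.* Draw independent uniform states $\xi_{x,j}$ for $x\in D$ and $1\le j\le T$. Process each $x\in D$ in turn, and set $xa=\xi_{x,1}$. For $j=1,\dots,T-1$, set $\xi_{x,j}a=\xi_{x,j+1}$ as long as $\xi_{x,j}$ is unexposed and outside $D$. Stop at the first violation. Each transition is assigned a uniform value independent of the earlier assignments, as required.

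List all states $\xi_{x,j}$ and $\xi_{x,j}b$. Put $x$ in $D^\circ$ if each of its $2T$ entries lies outside $U\cup D$ and differs from every other entry of the list. This gives the first property.

By Lemma A.2(1), an entry equals a given state, or a given other entry, with probability at most $(\log n)/n$. A union bound gives the second property. ∎

Apply the lemma with $T+1$ in place of $T$. Expose the leaves with $j\le T$, and keep those with $j=T+1$ as *spare leaves*. Put $V_j=a^jbaB$, and define partial maps $\varphi_1,\dots,\varphi_T$ on $D^\circ$ by
$$\varphi_j(x)=xV_j\quad\text{if }xa^jba\in G\text{ and }xV_j\in D^\circ.$$
Whenever $\varphi_j(x)$ is defined, the run from $x$ on $V_j$ is safe.

Conditionally on the outcome of Lemma A.3, all values $\varphi_j(x)$ are independent. Each equals $y\in D^\circ$ with probability $\pi(y)$, and is undefined with probability
$$\lambda^\circ=\lambda+\pi(D\setminus D^\circ).$$

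**Lemma A.4** (Coalescence). *Put $B'=BV_1\cdots V_T$. Let $G'$ contain those $r\in G$ for which $rB\in D^\circ$ and $\varphi_T\circ\dots\circ\varphi_1(rB)$ is defined. Put $D'=G'B'$. Over the choice of the maps $\varphi_j$, the funnel $(B',G',D')$ satisfies*
$$\mathbb E\lambda'\le(T+1)\lambda^\circ,\qquad \mathbb E\chi'\le(T+1)\chi,\qquad \mathbb E|D'|\le\max\{2,\,6|D|/T\}.$$

*Proof.* A uniform starting state is lost at each of the $T+1$ steps with conditional probability $\lambda^\circ$. Two independent uniform starts first meet at any given step with probability at most $\chi$. This proves the first two bounds.

For the third, assume $\Delta=|D^\circ|\ge1$. Suppose $m\le\Delta$ distinct states are occupied before a step. By concavity and the Bonferroni inequalities, the expected number occupied afterwards is
$$\sum_{y\in D^\circ}\big(1-(1-\pi(y))^m\big)\le\Delta\big(1-(1-1/\Delta)^m\big)\le m-\frac{m(m-1)}{3\Delta}.$$
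Let $\mu_j$ be the expected number occupied after $j$ maps. The sequence is nonincreasing, and Jensen's inequality gives $\mu_{j+1}\le\mu_j-\mu_j(\mu_j-1)/(3\Delta)$.

If $\mu_T\ge2$, then $\mu_{j+1}\le\mu_j-\mu_j^2/(6\Delta)$ for all $j<T$. Hence $1/\mu_{j+1}\ge1/\mu_j+1/(6\Delta)$, and $\mu_T\le6\Delta/T$. ∎

Appending $a^{T+1}b$ to $B'$ maps $D'$ safely and injectively to spare leaves. The resulting funnel is open and has the same size, loss and collision probability. Call this whole operation a *round*.

Put $\theta=n^{0.001}$ and perform 490 rounds with $T=\lfloor\theta\rfloor$, starting from the funnel of Lemma A.2. W.h.p., after $j$ rounds,
$$|D|\lesssim n^{1/2}\theta^{-j},\quad \chi\lesssim n^{-1/2}\theta^{j},\quad \lambda\lesssim n^{-1/2}\theta^{j+2},\quad |U|\lesssim n^{1/2}\theta.$$
To check the induction, note that a round exposes at most $2(T+1)|D|$ states. Lemma A.3 gives $\mathbb E\,\pi(D\setminus D^\circ)\lesssim n^{-1/2}\theta^2$, and Lemma A.4 gives the remaining bounds.

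Each round increases the word length by a polynomial factor. We end with an open funnel $(B,G,D)$ satisfying $|B|=n^{O(1)}$ and
$$|D|\lesssim n^{0.01},\qquad\chi\lesssim n^{-0.01},\qquad\lambda\lesssim n^{-0.008},\qquad |U|\lesssim n^{0.501}.\tag{2}$$

#### A.4.3 Memory states and routing

Call $x\in D$ *heavy* if $\pi(x)\ge1/(2|D|)$. The heavy states have total mass at least $1/2-\lambda$, and each has mass at most $\sqrt\chi$. Their number therefore tends to infinity. Expose $F$. W.h.p. we can choose six heavy states $Z=\{z_1,\dots,z_6\}$ with $z_1\in F$ and $z_5\notin F$.

Put $K=\lfloor n^{0.1}\rfloor$ and apply Lemma A.3 with $T=K+1$. By (2) and a union bound over $D$, w.h.p. $D^\circ=D$. Expose all leaves except the spare ones. This gives independent partial maps $\varphi_1,\dots,\varphi_K$ on $D$, realized by words $V_1,\dots,V_K$. We still have $|U|\lesssim n^{0.501}$.

Apply Lemma A.4 to the first $\lfloor n^{0.006}\rfloor$ of these maps. W.h.p. it gives a second funnel $(B_*,G_*,D_*)$ with $D_*\subseteq D$, $|B_*|=n^{O(1)}$ and
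$$|D_*|\lesssim n^{0.004},\qquad\chi_*\lesssim n^{-0.004},\qquad\lambda_*\lesssim n^{-0.002}.\tag{3}$$
The point of using two funnels is that $D_*$ is small enough to be moved through the first funnel without losses or unwanted collisions.

**Lemma A.5** (Routing). *Put $\Lambda=\lfloor n^{0.0045}\rfloor$. W.h.p., for every $X\subseteq D$ with $|X|\le\Lambda-6$ and every $g:X\to Z$, some word of length $n^{O(1)}$ is safe from $X$ and acts on $X$ as $g$.*

*Proof.* A *request* consists of sets $X_0\subseteq X_1\subseteq D$, with $|X_0|\le7$ and $|X_1|\le\Lambda$, and a map $g_0:X_0\to Z$. A map $\varphi_j$ *serves* the request if it agrees with $g_0$ on $X_0$ and maps $X_1\setminus X_0$ injectively into $D\setminus Z$.

The values of $\varphi_j$ are independent, and the states of $Z$ are heavy. By (2), for large $n$ it serves a fixed request with probability at least
$$(2|D|)^{-7}\big(1-\Lambda(\lambda+6\sqrt\chi)-\Lambda^2\chi\big)\ge n^{-0.08}.$$
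The probability that none of the $K$ maps serves it is at most $\exp(-n^{0.02}/2)$. There are $\exp(O(\Lambda\log n))$ requests, so w.h.p. all are served.

Now place a token on each state of $X$. A request with $X_0=\emptyset$ moves the tokens to distinct states outside $Z$. Then handle the tokens one at a time. Let $X_1$ consist of $Z$ and the positions of the unhandled tokens. Request a map that fixes $Z$ pointwise, sends the next token to its destination under $g$, and keeps the other unhandled tokens distinct and outside $Z$.

Concatenating the corresponding words $V_j$ realizes $g$. ∎

The lemma applies to $X=Z$, which gives **(R2)**. It also applies to $X=D_*$, by (3). Expose $q_0$. W.h.p. it lies in $G_*$, and then $B_*$ followed by a routing word gives **(R1)**.

#### A.4.4 Reaching linearly many unexposed transitions

Put $\varepsilon=10^{-9}$. We maintain a queue of 6-tuples with two invariants:

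- Each tuple is the image of $(z_1,\dots,z_6)$ under a word that is safe from $Z$.
- All states in the queue are distinct and unexposed.

Initially the queue holds the spare leaves $(z_ha^{K+1}b)_{h\le6}$. Call a state *touched* if it is exposed or has ever been queued, and let $W$ be the set of touched states.

In one step, remove a tuple and expose its six $a$-transitions. Their targets $\xi_1,\dots,\xi_6$ are independent and uniform. The step *succeeds* if the twelve states $\xi_h,\xi_hb$ are distinct and untouched. In that case add the tuples $(\xi_h)_h$ and $(\xi_hb)_h$. Run $\lfloor\varepsilon n\rfloor$ steps, stopping if the queue empties.

By Lemma A.2(1), a step fails with conditional probability at most
$$\frac{6(|W|+|b^{-1}(W)|)+66\log n}{n}.$$
During the first $\lceil n^{1/4}\rceil$ steps, this is $\lesssim n^{-0.499}$, so w.h.p. all of them succeed. Throughout the process $|W|\le13\varepsilon n$. By Lemma A.2(2), the failure probability is therefore always at most $1/10$.

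After the initial steps, the queue length dominates a random walk that starts above $n^{1/4}$ and steps up with probability $9/10$. W.h.p. this walk never reaches zero and ends above $\varepsilon n/2$.

Keep $\nu=\lfloor\varepsilon n/2\rfloor$ of the final tuples. Let $I_0$ be the set of their first coordinates. For $i\in I_0$, write its tuple as $(i,i_2,\dots,i_6)$, and call $i_2,\dots,i_6$ the *companions* of $i$. A safe word $A_i$ of length $O(n)$ sends $(z_1,\dots,z_6)$ to this tuple.

#### A.4.5 Reading the transitions

Let $Y$ be the set of all $5\nu$ companions. Choose a set $J$ of $\nu$ untouched states and mark them touched. Put $R=600$, and draw independent uniform states $\xi_{x,j}$ for $x\in Y\cup J$ and $1\le j\le R+1$.

Process each $x\in Y\cup J$ in turn, and set $xa=\xi_{x,1}$. For $j=1,\dots,R$, if $\xi_{x,j}$ is untouched, expose it by setting $\xi_{x,j}a=\xi_{x,j+1}$. Otherwise stop and call $x$ *blocked*. No state of $I_0$ is exposed in this process. For unblocked $x$ and $j\le R+1$, the run from $x$ on $a^j$ is safe and ends at $\xi_{x,j}$.

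We bound three kinds of defect.

**Blocked states.** At most $(14+3R)\varepsilon n$ states are ever touched. Given the past, each $x$ is blocked with probability at most $R(14+3R)\varepsilon<1/100$. By comparison with a binomial variable, w.h.p. at most $0.12\nu$ of the $6\nu$ states are blocked.

**Spoiled pairs.** For $(i,r)\in I_0\times J$ and $1\le j\le R$, consider the six states
$$\xi_{r,j},\ \xi_{i_2,j+1},\ \dots,\ \xi_{i_6,j+1}.$$
Call $(i,r)$ *spoiled* if, for some $j$, one of these lies outside $G_*$ or two have the same image under $B_*$. The six states are independent and uniform. By (3), the pair is spoiled with probability at most $R(6\lambda_*+15\chi_*)=o(1)$. W.h.p. at most $\nu^2/100$ pairs are spoiled.

**Twins.** Call distinct $r,r'\in J$ *twins* if, for every $j\le R$, the states $\xi_{r,j},\xi_{r',j}$ lie in $G_*$ and have the same image under $B_*$. This has probability $\chi_*^R\lesssim n^{-2.4}$. W.h.p. there are no twins.

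Let $I$ contain those $i\in I_0$ that have no blocked companion and belong to at most $\nu/10$ spoiled pairs. For $i\in I$, let $J_i$ contain the unblocked $r\in J$ for which $(i,r)$ is not spoiled. The bounds above give
$$|I|\ge0.78\nu,\qquad |J_i|\ge0.78\nu.$$
Both are at least $\gamma n$ for $\gamma=\varepsilon/5$ and large $n$.

For $r\in J_i$ and $j\le R$, put $f_j(r)=ra^jB_*\in D_*$. Let $\mathcal S_i$ consist of the nonempty sets
$$S_{j,x}=\{r\in J_i:f_j(r)=x\}.$$
There are at most $R|D_*|\le n$ of them. They separate the points of $J_i$, because there are no twins.

It remains to verify **(R3)** for $S_{j,x}\in\mathcal S_i$. In any completion with $ia=r\in J_i$, the word $A_ia^{j+1}B_*$ acts on $Z$ by
$$z_1\mapsto f_j(r),\qquad z_h\mapsto y_h:=\xi_{i_h,j+1}B_*\quad(2\le h\le6).$$
The only unexposed transition used is the one at $i$. The states $y_2,\dots,y_6$ do not depend on the completion. Since no pair $(i,r)$ with $r\in J_i$ is spoiled, they are distinct and lie in $D_*\setminus f_j(J_i)$. In particular, they differ from $x$.

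Define $g:D_*\to Z$ by $g(y_h)=z_h$ for $2\le h\le6$, by $g(x)=z_2$, and by $g(y)=z_1$ for all other $y$. Append the routing word for $g$ from Lemma A.5. The resulting word fixes $z_2,\dots,z_6$. It sends $z_1$ to $z_2$ if $r\in S_{j,x}$, and fixes $z_1$ otherwise.

All words have length $n^{O(1)}$ with an absolute exponent, and the states of $I$ remain unexposed. This proves Proposition 4.2. ∎
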